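\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\P{\mathbb{P}}
\def\TW{\mathrm{TW}}
\begin{document}

\title{The Conflict Capacity of the Tangle:\\ Collapse and Hysteresis under Random Tip Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many defeated conflicts the Tangle can carry. We use the stochastic model of Ferraro, King and Shorten, in which tips are drawn uniformly with replacement and never expire, with arrival rate $\lambda$, delay $h$ and $k\ge2$ approvals per transaction. An adversary adds mutually conflicting transactions to an established ledger and then abandons them. As $\mu=\lambda h\to\infty$, the number of conflicts has a sharp threshold at $\mu^k/(k-1)$, whatever their timing. Below it the main branch receives more than a fraction $1-1/k$ of the honest traffic. Above it, after a bounded delay, no branch receives an appreciable fraction. Both statements hold for a time exponential in $\mu$. There is also hysteresis: a ledger started from $d$ single-tip branches is unlikely to develop a leading branch in polynomial time when $\mu(\log\mu)^{k-1}\ll d\le\mu^k$. Finally, for $k=2$ and conflicts issued at the steady rate $\kappa\lambda$, the collapse time has Tracy--Widom fluctuations with parameter $\beta=27\kappa$.
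\end{abstract}

\section{Introductory remarks}

The \emph{Tangle} \cite{Popov} is a distributed ledger in which every transaction approves earlier ones, so that the record grows as a directed acyclic graph (DAG). A double spend splits this graph into branches that can never be joined. Ferraro, King and Shorten \cite{FKS} modelled the competition between such branches under random tip selection. A branch attracts traffic in proportion to the square of its number of tips, and they showed that in the fluid model any tie between branches is unstable. Their analysis suggests that conflicts are resolved and can then be forgotten.

A losing branch, however, never loses its last tip, because a transaction that approves this tip becomes a tip of the same branch. One tip is invisible on the fluid scale, but a ledger is meant to run for a long time, and every conflict leaves one behind. Our question is how many of these remnants the ledger can tolerate.

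\subsection{Motivational example: one coin, spent many times}

Suppose that a user has spent a coin, and that the payment lies deep in the main branch. The user now spends the same coin again and again, attaching each new payment to sites that precede the original one. The payments conflict with the main branch and with each other, and the user does no further work on any of them.

With two approvals per transaction, the main branch has about $2\lambda h$ tips, so its weight in the selection rule is about $4(\lambda h)^2$. Each abandoned payment has weight one. One might expect service to degrade gradually as they accumulate. But traffic lost by the main branch reduces its number of tips, which loses it more traffic. We shall see that, under a steady stream of such payments, its share declines smoothly to one half and then falls to nearly zero when their number reaches about $(\lambda h)^2$.

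\subsection{Related work}

The closest work is \cite{FKS}, whose model we use; the extension to more than two approvals appears in \cite{Orphans}. The fluid model of \cite{FKS} is derived heuristically, with the number of branches fixed as $\lambda\to\infty$, so it does not see the effect studied here. For a ledger without conflicts, King \cite{King} proved a fluid limit on bounded time intervals and the global stability of the limiting equation. Random delays are treated in \cite{FengKing}, and the stability of local tip pools in \cite{Local}.

Camargo, Penzkofer, M\"uller and Sanders \cite{Camargo} considered a spammer who creates tips without creating conflicts. The tip pool remains stable as long as the spammer issues less than a fraction $1-1/k$ of all transactions. With conflicts, we find that every fixed positive fraction leads to collapse. Attacks that keep two branches in balance are discussed in \cite{Popov,Tangle2}. The adversary here needs no information about the state of the ledger.

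The collapse is a noisy passage through a fold, a well-studied phenomenon for stochastic differential equations \cite{BG,HB}. To identify its limit law we use the Riccati diffusion of Ram\'irez, Rider and Vir\'ag \cite{RRV}, and we claim no novelty for that step. The work lies in reducing a delayed system with a diverging number of branches to that diffusion.

Within the model of Section \ref{sec:model}, and with $\mu=\lambda h\to\infty$, our contributions are the following.
\begin{itemize}
\item The conflict capacity $\mu^k/(k-1)$, valid for every adaptive schedule of single-tip conflicts that begins after a short warm-up (Theorem \ref{thm:cap}).
\item Upper and lower bounds, matching up to a constant in the exponent, on the probability that a leading branch emerges from $d$ single-tip branches, for $C\mu(\log\mu)^{k-1}\le d\le\mu^k$ (Theorem \ref{thm:cold}).
\item The limit law of the collapse time for $k=2$ and a steady stream of conflicts (Theorem \ref{thm:tw}).
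\end{itemize}

\subsection{Organization}

Section \ref{sec:model} sets out the model and the basic estimates. Sections \ref{sec:cap}, \ref{sec:cold} and \ref{sec:tw} each state and prove one theorem. Section \ref{sec:end} discusses the assumptions and some open questions.

\section{The mathematics of accumulating conflicts}\label{sec:model}

\subsection{Random tip selection with many types}

Fix $k\ge2$; the model of \cite{FKS} has $k=2$. We measure time in units of $h$, so honest transactions are created by a Poisson process of rate $\mu=\lambda h$. Every site has a \emph{type}, and different types conflict. A new transaction draws $k$ tips uniformly with replacement, and repeats the draw instantaneously until all have the same type. It inherits that type. One time unit later it is attached as a tip, and the sites it selected cease to be tips. A tip is \emph{pending} if it has been selected, and \emph{free} otherwise.

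Type $0$, the \emph{main branch}, starts at time $0$ from one free tip. A \emph{conflict} adds one free tip of a new type and removes no tip. The number $D(t)$ of conflicts up to time $t$ is a finite, nondecreasing, right-continuous process. It may depend on the past of the ledger in any way, and it may jump by any amount. For $0\le i\le D(t)$ we use these variables:
\begin{itemize}
\item[1)] $X_i$, $W_i$ and $L_i=X_i+W_i$ count the free tips, pending tips and all tips of type $i$;
\item[2)] $P_i$ counts the transactions of type $i$ that are created but not yet attached, and $Y_i=X_i+P_i$;
\item[3)] $R=\sum_{i\ge1}L_i^k$ and $S=L_0^k+R$;
\item[4)] $p_i=L_i^k/S$ is the \emph{share} of type $i$, which receives transactions at rate $\mu p_i$.
\end{itemize}
Let $U$ be the number of distinct free tips selected by a transaction of type $i$. Its creation changes $Y_i$ by $1-U$, and nothing else changes $Y_i$. Since $P_i\ge1$ just after a creation, $Y_i\ge1$ always. The tips at time $t+1$ are the sites that were free or unattached at time $t$, as noted in \cite{King} for one type. Thus
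\begin{equation}\label{basic}
L_i(t+1)=Y_i(t)\ge1,\qquad W_i\le kP_i,\qquad R\ge D .
\end{equation}
Looking only at the first two tips selected gives
\begin{equation}\label{Ubounds}
\P(U=0)\le\frac{W_i^2}{L_i^2},\qquad \P(U\le1)\le\frac{2W_i+1}{L_i},\qquad \P(U\ge2)\ge\frac{X_i(X_i-1)}{L_i^2}.
\end{equation}

Throughout, $\mu$ is large, and $c,C$ are positive constants independent of $\mu$ and of the schedule $D$. The \emph{drift} of a process is the time derivative of its compensator. We use two standard bounds. A nonnegative process that starts at $a$ and has drift at most $a'$ reaches level $z$ by time $H$ with probability at most $(a+a'H)/z$; we call this the \emph{drift bound}. By \emph{Freedman's inequality}, a martingale with jumps at most $J$ and predictable variation at most $V$ on an interval moves by $z$ on that interval with probability at most $2\exp(-z^2/(2V+2Jz))$.

\subsection{The losing branches}

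Let $A_i\le P_i$ be the sum of the remaining waiting times of the unattached transactions of type $i$. Put
\[
q=3/2,\qquad \psi_i=(4Y_i+A_i)\,\mathbf 1\{Y_i\ge2\},
\]
so that $4(Y_i-1)\le\psi_i\le5Y_i$. Write the drift of $q^{\psi_i}$ as $g_iq^{\psi_i}$.

\begin{lemma}\label{lem:drift}
There is $\rho=\rho(k)\in(0,1)$ such that, whenever $\mu L_i^{k-1}\le\rho S$,
\[
g_i\le C(\mu/S)P_i\quad\text{if }Y_i=1,\qquad g_i\le-c(\mu/S)Y_i\quad\text{if }Y_i\ge2 .
\]
\end{lemma}

\begin{proof}
We omit the index. If $Y=1$, then $\psi$ changes only when $U=0$. This requires $P=1$, $X=0$ and $L\le k$, and the new value of $\psi$ is at most $10$. The first bound follows.

Let $Y\ge2$. A creation raises $\psi$ by $5$ if $U=0$, raises it by $1$ if $U=1$, and lowers it by at least $3$ otherwise. Between creations $\psi$ decreases at rate $P$. If $P=0$, then $L=X=Y$, $U\ge1$ and $\P(U\ge2)\ge1/2$, and the claim follows from $(q+q^{-3})/2<1$. If $P\ge1$, then (\ref{basic}) and (\ref{Ubounds}) give
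\[
g\le q^5\rho(2k+1)P-P\log q-(1-q^{-3})(\mu/S)X(X-1).
\]
Take $\rho$ small, and use $\mu/S\le1$ and $P+X(X-1)\ge Y/2$.
\end{proof}

\begin{lemma}\label{lem:side}
Let $H\ge1$ and $2\le m\le\mu$. Let $t_*\le H$ be a stopping time such that $\mu m^{k-1}\le\rho S(t)$ whenever $t<t_*$ and $D(t)\ge1$. Outside an event of probability $C\mu He^{-cm}$,
\[
\max_{i\ge1}L_i(t)\le m,\qquad R(t)-D(t)\le C\mu m^{k-1}\qquad\text{for all }t\le t_* .
\]
\end{lemma}

\begin{proof}
All sums are over $i\ge1$. Stop at $t_*$, or earlier if some $Y_i$ exceeds $m$ or $\sum P_i$ exceeds $2\mu$. The last alternative has probability at most $CHe^{-c\mu}$, since the total creation rate is at most $\mu$. Until we stop, $L_i\le m$ by (\ref{basic}), so Lemma \ref{lem:drift} applies.

A new type has $\psi_i=0$. Hence $\sum(q^{\psi_i}-1)$ starts at zero and has drift at most $C\mu$. By the drift bound, some $Y_i$ exceeds $m$ with probability at most $C\mu Hq^{-4m}$.

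Let $\Psi=\sum\psi_i$. The drift of $q^\Psi$ is
\[
q^\Psi\sum g_i\le q^\Psi(\mu/S)(C\mu-c\Psi)\le C\mu\,q^{C'\mu}
\]
for a constant $C'$. So $\Psi$ reaches $(C'+1)\mu$ with probability at most $C\mu Hq^{-\mu}$. Finally, $R(t)-D(t)=\sum(L_i(t)^k-1)\le km^{k-1}\Psi(t-1)$, where $\Psi=0$ at negative times.
\end{proof}

\subsection{Fluid description of the main branch}

Put $(l,x,w)=(L_0,X_0,W_0)/\mu$ and $b=R/\mu^k$, and let
\[
F(l,b)=\frac{l^k}{l^k+b},\qquad G(l,b)=\frac{kl^{k-1}}{l^k+b},\qquad p=p_0=F(l,b),\qquad y=G(l,b).
\]
Let $T_a$ be the creation times of type $0$, and $U_a$ the corresponding values of $U$. The collapse will be detected by the functional
\[
v(t)=\frac1\mu\Big(kY_0(t)+(k-1)\sum_{t-1<T_a\le t}U_a\,(T_a+1-t)\Big).
\]
The sum is the total remaining lifetime of the pending tips, so
\begin{equation}\label{vl}
k\,l(t+1)\le v(t)\le k\,l(t+1)+k\,l(t).
\end{equation}
Given a horizon $H>6$, let $t_*$ be the minimum of $H$ and the first time $t\ge2$ at which $l^k+b<1/(5k)$.

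\begin{lemma}\label{lem:fluid}
Suppose that $D(6)=0$ and $2\mu^{-1/2}\le\eta\le\eta_0(k)$. Outside an event of probability $C\mu He^{-c\mu\eta^2}$, there is an absolutely continuous function $\tilde x=x+O(\eta)$ such that, for $2\le t\le t_*$,
\begin{align}
&l\le7k,\qquad \max_{i\ge1}L_i\le\eta^2\mu,\qquad 0\le b-D/\mu^k\le C\eta^2,\label{Eb}\\
&\tilde x'(t)=p(t-1)-y(t)\tilde x(t)+O(\eta)\quad\text{a.e.},\label{Ex}\\
&l(t)=\tilde x(t-1)+\int_{t-2}^{t-1}p(s)\,ds+O(\eta),\label{El}\\
&dv=\big[(y-k+1)\,w+O(1/\mu)\big]dt+dM,\label{Edv}
\end{align}
and, for $3\le t\le t_*$,
\begin{align}
&w(t)=\int_{t-1}^ty\tilde x\,ds+O(\eta),\label{Ew}\\
&v(t)=k\,l(t+1)+(k-1)\int_{t-1}^t(s+1-t)\,y\tilde x\,ds+O(\eta).\label{Ev}
\end{align}
Here $M$ is the martingale part of $v$. On this event $M$ oscillates by $O(\eta)$ on unit intervals, and $|l(t)-l(s)|\le k|t-s|+O(\eta)$ for $|t-s|\le1$. All constants depend only on $k$.
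\end{lemma}

\begin{proof}
The last two bounds in (\ref{Eb}) are Lemma \ref{lem:side} with $m=\eta^2\mu$. If $P_0\le2\mu$ and $Y_0\ge6k\mu$, then (\ref{Ubounds}) gives $\P(U\ge2)\ge2\P(U=0)$. So, while $P_0\le2\mu$, the drift of $2^{Y_0}$ is at most $\mu2^{6k\mu}$, and the drift bound gives $l\le7k$ up to time $H+1$.

Let $M_1$ and $M_2$ be the martingale parts of $\mu^{-1}\sum_{T_a\le t}1$ and $\mu^{-1}\sum_{T_a\le t}U_a$. The first process has drift $p$. On $[2,t_*)$ the function $y$ is bounded, and the second process has drift
\[
pX_0\big(1-(1-1/L_0)^k\big)=yx+O(p/L_0)=yx+O(1/\mu).
\]
By Freedman's inequality we may assume that $M_1$ and $M_2$ oscillate by at most $\eta$ on unit subintervals of $[0,H+1]$. Put $g(t)=M_1(t-1)-M_2(t)$ and
\[
\tilde x(t)=x(t)-g(t)+\int_{t-1}^tg(s)\,ds .
\]
Since $X_0(t)=1+\sum_{T_a\le t-1}1-\sum_{T_a\le t}U_a$, this function is absolutely continuous and satisfies (\ref{Ex}). Equations (\ref{El}), (\ref{Ew}) and (\ref{Ev}) follow on replacing sums by their compensators in $L_0(t)=Y_0(t-1)$, in $W_0(t)=\sum_{t-1<T_a\le t}U_a$ and in the definition of $v$. In the last case the martingale term is integrated by parts. The bound on increments of $l$ holds because $|1-U|\le k$.

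Finally, $\mu v$ jumps by $k(1-U)+(k-1)U=k-U$ at a creation of type $0$, and otherwise decreases at rate $(k-1)W_0$. So $M=kM_1-M_2$, and the drift of $v$ is $kp-yx-(k-1)w+O(1/\mu)$. Since $kp=yl$, this is (\ref{Edv}).
\end{proof}

We call the event of Lemma \ref{lem:fluid} the \emph{good event}. To use (\ref{Edv}) we need a lower bound on $w$.

\begin{lemma}\label{lem:w}
Fix $\delta,b_1>0$. There is $c>0$ such that, for all small enough $\eta$, the following holds on the good event. If $6\le t\le t_*$, and $v\ge\delta$ and $b\le b_1$ on $[t-3,t]$, then $w(t)\ge c$.
\end{lemma}

\begin{proof}
For $s\in[t-3,t-1]$, (\ref{vl}) gives $\max(l(s),l(s+1))\ge\delta/(2k)$. By the bound on increments of $l$, both $p$ and $y$ have integral at least $c$ over $[s,s+1]$. Since $y$ is bounded, integrating (\ref{Ex}) over one time unit gives $\tilde x\ge c$ on $[t-1,t]$. Now apply (\ref{Ew}).
\end{proof}

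\section{The conflict capacity}\label{sec:cap}

\subsection{Static solutions}

To see what to expect, hold $b$ fixed and drop the errors in (\ref{Ex}) and (\ref{El}). A nonzero static solution has $x=l/k$ and $p=(1-1/k)l$, so that
\[
b=\frac{k}{k-1}\,l^{k-1}-l^k .
\]
The right side is largest at $l=1$, where $p=1-1/k$. Accordingly we define
\[
b_c=\frac1{k-1},\qquad d_c=\frac{\mu^k}{k-1}.
\]

\subsection{The threshold}

\begin{theorem}\label{thm:cap}
Let $k\ge2$ and $0<\varepsilon<1/2$. There are $c,C>0$ such that, for large $\mu$ and every schedule with $D(6)=0$, the following hold with probability at least $1-e^{-c\mu}$, simultaneously for all $t\le e^{c\mu}$.
\begin{itemize}
\item[(a)] If $D(t)\le(1-\varepsilon)d_c$, then $p_0(t)>1-1/k$.
\item[(b)] If $t\ge C$ and $D(t-C)\ge(1+\varepsilon)d_c$, then $p_i(t)\le\varepsilon$ for every $i\ge0$.
\end{itemize}
\end{theorem}

\noindent\emph{Remark:} to leading order only the number of conflicts matters. The adversary gains nothing by releasing them in bursts, and loses nothing by spreading them over a very long time. At the steady rate $\kappa\mu$, for any fixed $\kappa>0$, the ledger collapses after $(1+o(1))\mu^{k-1}/((k-1)\kappa)$ delays.

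\begin{proof}
We work on the good event, with $\eta$ a small constant depending on $k$ and $\varepsilon$, and with $H=e^{c\mu}$ for $c$ small compared with $\eta^2$.

\emph{Warm-up.} On $[0,6]$ we have $b=0$ and $p=1$. By (\ref{El}), $l\ge1-O(\eta)$ on $[2,6]$, so $t_*>6$. Then (\ref{Ex}) gives $k\tilde x(t)\ge1-e^{-k(t-2)}-O(\eta)$, and (\ref{El}) improves to $l\ge1+0.8/k$ on $[4,6]$. Using this in (\ref{Ex}), we find on $[5,6]$ that
\[
k\tilde x\ge1+0.8/k-(0.8/k+e^{-2k})e^{-1}-O(\eta)>1 .
\]

\emph{Part (a).} Choose $\gamma\in(0,1/k)$ with $F(1,b)\ge1-1/k+2\gamma$ for $b\le(1-\varepsilon/2)b_c$. We claim that
\begin{equation}\label{barrier}
l>1,\qquad \tilde x>1/k-\gamma
\end{equation}
from time $5$ for as long as $D\le(1-\varepsilon)d_c$. Suppose that (\ref{barrier}) first fails at such a time $t$. Then $6<t\le t_*$. By (\ref{Eb}), up to time $t$ we have $b\le(1-\varepsilon/2)b_c$, and $b$ is nondecreasing up to an error $O(\eta)$. Since $F$ increases in $l$, (\ref{El}) gives $l(t)\ge1+\gamma-O(\eta)>1$. Hence $\tilde x(t)=1/k-\gamma$.

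The function $G$ decreases in $l$ when $l^k\ge(k-1)b$, and so for $l\ge1$. Also $G(1,b)=kF(1,b)\ge1$. For almost every $s$ just before $t$, (\ref{Ex}) therefore gives
\[
\tilde x'(s)\ge F(1,b(s))-G(1,b(s))\,\tilde x(s)-O(\eta)\ge\gamma/2-O(\eta)>0 .
\]
This is a contradiction. Thus (\ref{barrier}) holds, and $p\ge F(1,b)>1-1/k$. Once $D>(1-\varepsilon)d_c$ we have $b>b_c/2$, so we have also shown that $t_*=H$.

\emph{Part (b).} By (\ref{Eb}), $p_i\le5k\eta^{2k}\le\varepsilon$ for $i\ge1$. Let $s_0$ be the first time that $D\ge(1+\varepsilon)d_c$, and $s_1$ the first time that $D\ge(7k\mu)^k/\varepsilon$. From $s_1$ on, $p\le\varepsilon$ because $l\le7k$. On $[s_0,s_1)$ the function $b$ is bounded, and
\[
y\le\max_{a>0}G(a,b)=(k-1)(b_c/b)^{1/k}\le(k-1)(1+\varepsilon)^{-1/k}.
\]
So the drift in (\ref{Edv}) is at most $-cw+O(1/\mu)$.

Fix $\delta>0$ with $\delta^k\le\varepsilon b_c$. On a subinterval of length at most $4$, $v$ rises by at most $O(\eta)$. If $v\ge\delta$ throughout $[t,t+4]$, then Lemma \ref{lem:w} gives $w\ge c$ on $[t+3,t+4]$. For small $\eta$ it follows that
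\[
v(t+4)\le\max\{v(t)-c,\ \delta+O(\eta)\}\qquad\text{when }[t,t+4]\subset[s_0,s_1)\cap[0,H].
\]
Since $v(s_0)\le C$, we get $v\le2\delta$ on $[s_0+C,s_1)\cap[0,H]$. One time unit later $l\le\delta$ by (\ref{vl}), and $p\le\delta^k/b_c\le\varepsilon$.
\end{proof}

\section{Hysteresis}\label{sec:cold}

One might try to repair a collapsed ledger by discarding branches until their number is below $d_c$. We model this by starting from $d+1$ types with one free tip each, and issuing no further conflicts. That is, $D\equiv d$.

\begin{theorem}\label{thm:cold}
Let $k\ge2$ and $0<\delta<1$. There are $c,C,C_0>0$ such that the following holds for large $\mu$. Let $D\equiv d$, and suppose that $r=(d/\mu)^{1/(k-1)}$ satisfies $C_0\log\mu\le r\le\mu$. Then
\[
e^{-Cr}\le\P\big(p_i(t)\ge\delta\text{ for some }i\text{ and some }t\le e^{cr}\big)\le e^{-cr}.
\]
\end{theorem}

\noindent\emph{Remark:} for $\mu(\log\mu)^{k-1}\ll d\le(1-\varepsilon)d_c$, both the state with a leading branch and the fragmented state last longer than any power of $\mu$. Each extra approval multiplies the capacity by a factor of order $\mu$, but the lower end of this range only by a factor of order $\log\mu$.

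\begin{proof}
We always have $S\ge d=\mu r^{k-1}$. Apply Lemma \ref{lem:side} with $t_*=H=e^{cr}$ and $m=c_1r$, where $c_1^{k-1}\le\rho$ and $c_1^k<\delta$. Take $c$ small and then $C_0$ large, so that $H\ge\mu$ and the exceptional probability is at most $e^{-cr}/2$. Outside the exceptional event, $p_i\le m^k/d=c_1^kr/\mu<\delta$ for $i\ge1$, and $R\le C_1d$ for a constant $C_1$. Exchanging types $0$ and $1$ gives the same bound for $p_0$. This proves the upper bound.

For the lower bound, construct the process from independent unit-rate Poisson point processes $\Pi_i$ on $[0,\infty)\times[0,\mu]$. A point $(t,u)$ of $\Pi_i$ creates a transaction of type $i$ if $u\le\mu p_i(t-)$. Conditioning on $\Pi_0$ leaves the formulas for the jump rates of the other types unchanged, and the proof of Lemma \ref{lem:side} uses only these. So, given $\Pi_0$, we have $R\le C_1d$ on $[0,H]$ with probability at least $1/2$.

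Let $J=O(\log\mu)$ be the least integer with $2^{Jk}\ge C_1d\,\delta/(1-\delta)$. For $0\le j\le J$ put
\[
n_j=2^j,\qquad I_j=(3j/2,\,3j/2+1/2],\qquad \nu_j=\frac\mu2\,\frac{n_j^k}{n_j^k+C_1d}.
\]
Let $E_j$ be the event that $\Pi_0$ has at least $2n_j$ points in $I_j\times[0,2\nu_j]$. Every transaction created in $I_j$ is a tip throughout $I_{j+1}$. So if $E_0,\dots,E_{J-1}$ occur and $R\le C_1d$, induction gives $L_0\ge n_j$ on $I_j$ for each $j$. In particular $p_0\ge\delta$ on $I_J$.

The events $E_j$ are independent. We have $\P(E_j)\ge1/2$ if $\nu_j\ge2n_j$, and $\P(E_j)\ge e^{-2n_j}(\nu_j/2n_j)^{2n_j}$ otherwise. Since $n_j^k\le Cd$, we also have $\nu_j\ge cn_j(n_j/r)^{k-1}$, so the second case requires $n_j\le Cr$. Therefore
\[
-\sum_{j<J}\log\P(E_j)\le J\log2+\sum_{j:\,n_j\le Cr}2n_j\Big(1+(k-1)\log\frac{Cr}{n_j}\Big)=O(r).\qedhere
\]
\end{proof}

\section{Special case: a steady stream of conflicts}\label{sec:tw}

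We now take $k=2$ and resolve the threshold. Let $B$ be a two-sided standard Brownian motion. By \cite[Theorem 1.2]{RRV}, the Tracy--Widom law with parameter $\beta>0$ is characterized as follows: $\P(\TW_\beta<s)$ is the probability that the diffusion
\begin{equation}\label{rrv}
dQ=(u-Q^2)\,du+\sigma\,dB,\qquad \sigma^2=4/\beta,
\end{equation}
started from $+\infty$ at $u=s$, never explodes to $-\infty$.

\begin{theorem}\label{thm:tw}
Let $k=2$, $\kappa>0$ and $0<\delta<1/2$. Suppose that $D(6)=0$ and that, with probability tending to one, $|D(t)-\kappa\mu t|\le\mu^{5/4}$ for all $t\le2\mu/\kappa$. Let $T$ be the first time that $p_0\le\delta$. Then, as $\mu\to\infty$,
\[
\frac{\mu/\kappa-T}{(81\mu/\kappa)^{1/3}}\ \Longrightarrow\ \TW_{27\kappa},
\]
and
\[
\sup_{t\le T-\mu^{1/4}}\Big|p_0(t)-\tfrac12\Big(1+\sqrt{(1-\kappa t/\mu)^+}\Big)\Big|\to0\quad\text{in probability}.
\]
\end{theorem}

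\noindent\emph{Remark:} the hypothesis covers periodic and Poisson streams of rate $\kappa\mu$ started at time $6$. When there are two conflicts for every $27$ honest transactions, the limit is the law that governs the largest eigenvalue of the Gaussian unitary ensemble.

\subsection{The limiting equation}

We need (\ref{rrv}) read backwards in time. For a right-continuous function $f$ with left limits, consider
\begin{equation}\label{ric}
dZ=(-\tau-Z^2)\,d\tau+df .
\end{equation}
Let $\Theta_K(z_0,f)$ be the time at which the solution with $Z(-K)=z_0\in(-\infty,\infty]$ explodes to $-\infty$. It is nondecreasing in $z_0$. The substitution $Z=f+\chi'/\chi$ gives the linear equation
\[
\chi''+2f\chi'+(\tau+f^2)\chi=0,
\]
where $z_0=\infty$ corresponds to $\chi(-K)=0$. The explosion time is the first zero of $\chi$ after $-K$, and this zero is simple. So $\Theta_K$, where finite, is continuous in finite $z_0$ and under locally uniform convergence of $f$.

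For an integer $K\ge6$, call $f$ \emph{$K$-regular} if it oscillates by at most $1/8$ on the part of its domain in each cell $[-\sqrt{j+1},-\sqrt j]$, $j\ge K^2$. For such $f$ and $a\in\{1,2\}$,
\begin{equation}\label{pos}
Z(s)\ge a\text{ for some }s\le-K\quad\text{implies}\quad Z>a-1\text{ on }[s,-K].
\end{equation}
Indeed, each cell has $\int|\tau|\,d\tau=1/2$, so across an interval $I\subset(-\infty,-K]$ the function $f$ changes by at most $\frac14+\frac14\int_I|\tau|\,d\tau$. While $0\le Z\le2$ the drift is at least $|\tau|-4\ge|\tau|/4$. Hence $Z$ cannot descend from $a$ to $a-1$.

\begin{lemma}\label{lem:ric}
As $K\to\infty$, both $\Theta_K(1,\sigma B)$ and $\Theta_K(\infty,\sigma B)$ converge in law to $-\TW_\beta$.
\end{lemma}

\begin{proof}
Almost surely $\sigma B$ oscillates by at most $1$ on infinitely many intervals $[n,n+1]$, $n>0$. On such an interval $\hat Z=Z-\sigma(B-B(n))$ satisfies $\hat Z'\le1-n-\hat Z^2/2$, which forces explosion if $n$ is large. So both times are finite.

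By the Borel--Cantelli lemma, $\sigma B$ is $K'$-regular for some random $K'$. For $K>K'$ both solutions stay positive until $-K'$, by (\ref{pos}). Their difference $\Delta$ then satisfies $\Delta'\le-\Delta^2$, so $\Delta(-K')\le1/(K-K')$. The value of the upper solution at $-K'$ decreases with $K$. Thus the two values at $-K'$ have a common finite limit, and so do the two explosion times.

By Sturm's separation theorem, $\Theta_K(\infty,\sigma B)>s$ exactly when the nontrivial solution $\chi$ vanishing at $s$ has no zero in $[-K,s)$. For this solution, $Q(u)=-Z(-u)$ solves (\ref{rrv}) from $Q(-s)=+\infty$, driven by the Brownian motion $-B(-u)$. So the probability in question tends to $\P(\TW_\beta<-s)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tw}}

Put
\[
t_c=\mu/\kappa,\qquad H=2t_c,\qquad \alpha=\mu^{-7/15},\qquad \eta=\mu^{-29/60},\qquad \bar b(t)=t/t_c .
\]
Note that $\eta=o(\alpha)$. The good event has probability tending to one, and we include the hypothesis on $D$ in it. Then $b=\bar b+O(\mu^{-3/4})$ up to $t_*$. Pathwise statements below refer to this event.

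\medskip
\emph{Step 1: following the static solution.} Let $t_1=(1-2\alpha)t_c$. For a small constant $c_0$, on which the implied constants do not depend, define on $[0,t_1]$
\[
\theta=\tfrac32e^{-c_0t},\qquad \varphi=\alpha+\theta,\qquad a_\pm=1+\sqrt{1-\bar b\pm\alpha}\pm\theta .
\]
We claim that on $[3,t_1]$
\begin{equation}\label{band}
a_-<l<a_+,\qquad \frac{a_-}2-\frac\varphi{100}<\tilde x<\frac{a_+}2+\frac\varphi{100}.
\end{equation}

If $\theta\ge\alpha$ then $\bar b=o(1)$. Treating this case and the case $\theta<\alpha$ separately, we find that $\max(\sqrt{\bar b},0.4)\le a_-\le a_+\le4$ and
\[
\pm\big[(a_\pm-1)^2-(1-\bar b)\big]=\alpha+\theta\Big(2\sqrt{1-\bar b\pm\alpha}\pm\theta\Big)\ge\varphi/3 .
\]
On $[a_-,a_+]$ the function $G(\cdot,\bar b)$ is therefore decreasing and at least $1/4$. Since $F(a,\bar b)-a/2=\frac14G(a,\bar b)\,(1-\bar b-(a-1)^2)$, we obtain
\begin{equation}\label{gap}
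\pm\big[a_\pm/2-F(a_\pm,\bar b)\big]\ge\varphi/48 .
\end{equation}
Over any two time units, $a_\pm$, $\varphi$ and $\bar b$ have slopes $O(c_0\varphi+\eta)$.

Counting attached transactions and using (\ref{El}) gives $\tilde x(2)\le1+o(1)$ and $1-o(1)\le l\le3+o(1)$ on $[2,4]$. Then (\ref{Ex}) gives $0.4\le\tilde x\le1.6$ on $[3,4]$. So, for small $c_0$, the bounds on $l$ in (\ref{band}) hold on $[2,4]$, and those on $\tilde x$ hold on $[3,4]$.

Suppose that (\ref{band}) first fails at $t>4$. Then $t\le t_*$, and (\ref{El}) and (\ref{gap}) give
\[
l(t)\ge a_-+\varphi/48-\varphi/100-O(c_0\varphi+\eta)>a_- .
\]
Likewise $l(t)<a_+$. If $\tilde x$ meets its lower bound at $t$, then just before $t$, by (\ref{Ex}) and $F(a,b)=aG(a,b)/2$,
\[
\tilde x'\ge G(a_-,\bar b)(a_-/2-\tilde x)-O(c_0\varphi+\eta)\ge\varphi/500-O(c_0\varphi+\eta).
\]
For small $c_0$ this exceeds the slope of the lower bound, a contradiction. The upper bound is treated in the same way. This proves (\ref{band}).

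Since $b>1/2$ after $t_1$, it follows that $t_*=H$. Separating the same two cases, (\ref{band}) also gives $p=\frac12(1+\sqrt{1-\bar b})+o(1)$ uniformly on $[0,t_1]$.

\medskip
\emph{Step 2: reduction to one variable.} Put $z=l-1$, $\xi=\tilde x-\frac12$ and $\zeta=\frac49v-1$. By (\ref{band}), $0.9\sqrt\alpha\le z\le1.8\sqrt\alpha$ on $[t_1-2\log^2\mu,t_1]$. Let $t_2$ be the minimum of $(1+2\alpha)t_c$ and the first time after $t_1$ at which $|z|\ge3\sqrt\alpha$. On $[t_1-2\log^2\mu,t_2]$ we have
\[
b=1+O(\alpha),\qquad p=\tfrac12+\tfrac12z+O(\alpha),\qquad y=1+O(\alpha).
\]
On $[t_1-\log^2\mu,t_2]$, (\ref{Ew}) and $l=x+w$ give $z(t)=\xi(t)+\int_{t-1}^t\xi+O(\alpha)$, and (\ref{Ex}) becomes
\begin{equation}\label{lin}
\xi'(t)=-\xi(t)+\tfrac12\xi(t-1)+\tfrac12\int_{t-2}^{t-1}\xi(s)\,ds+O(\alpha).
\end{equation}
The characteristic equation is $s+1=\frac12e^{-s}+\frac12\int_1^2e^{-su}du$. For $\mathrm{Re}\,s\ge0$ its right side has modulus at most $1$, so its only root there is $s=0$, which is simple. By the spectral decomposition of linear delay equations \cite[Chapter 7]{HV}, solutions of the homogeneous equation, including the fundamental solution, converge exponentially fast to constants.

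The linear part of the right side of (\ref{lin}) vanishes on constants. Substituting the variation of constants formula into it therefore gives $\xi'=O(\alpha)+O(e^{-c\log^2\mu})=O(\alpha)$ on $[t_1-2,t_2]$. On $[t_1,t_2]$, equations (\ref{Ew}), (\ref{El}) and (\ref{Ev}) now yield in turn
\[
z=2\xi+O(\alpha),\qquad l(t+1)=1+z(t)+O(\alpha),\qquad \zeta=z+O(\alpha).
\]
In particular $x$ and $w$ equal $\frac12+O(\sqrt\alpha)$. For $k=2$ we have the identity
\begin{equation}\label{ym1}
y-1=\frac{1-b-z^2}{l^2+b},
\end{equation}
so on $[t_1,t_2]$ equation (\ref{Edv}) becomes
\begin{equation}\label{zeta}
d\zeta=\tfrac19\big[1-\bar b-\zeta^2+O(\alpha^{3/2})\big]dt+\tfrac49\,dM .
\end{equation}

The jumps of $\mu v$ equal $2$ at rate $\mu W_0^2/S$, and $1$ at rate $\mu(2W_0+1)X_0/S$. Hence, on $[t_1,t_2]$,
\begin{equation}\label{qv}
\frac{d\langle M\rangle}{dt}=\frac{4w^2+2wx+x/\mu}{\mu(l^2+b)}=\frac{3+o(1)}{4\mu}.
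\end{equation}
When $\zeta\ge2\sqrt\alpha$ the drift in (\ref{zeta}) is below $-\alpha/5$, whereas $M$ changes by $O(\eta)$ per unit time. So $\zeta\le2\sqrt\alpha+O(\eta)$ on $[t_1,t_2]$. Thus either $t_2=(1+2\alpha)t_c$ or $z(t_2)\le-3\sqrt\alpha$.

\medskip
\emph{Step 3: the law of $t_2$.} Let
\[
\Lambda=(81\mu/\kappa)^{1/3},\qquad Z(\tau)=\frac\Lambda9\,\zeta(t_c+\Lambda\tau),\qquad \tau_j=\frac{t_j-t_c}\Lambda .
\]
Then $\tau_1$ is of order $-\mu^{1/5}$, and $Z(\tau_1)\ge c\mu^{1/10}$. By (\ref{zeta}), $Z$ solves (\ref{ric}) on $[\tau_1,\tau_2]$. The driving function $f_\mu$ is the martingale $\frac{4\Lambda}{81}M(t_c+\Lambda\tau)$ plus a function of slope $O(\Lambda^2\alpha^{3/2})=O(\mu^{-1/30})$.

This martingale has jumps $O(\mu^{-2/3})$. Its predictable variation has a rate bounded by a deterministic constant. On the good event, by (\ref{qv}), the rate tends uniformly to
\[
\sigma^2=\Big(\frac{4\Lambda}{81}\Big)^2\,\frac{3\Lambda}{4\mu}=\frac4{27\kappa}.
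\]
This identifies $\beta=27\kappa$.

Continue $f_\mu$ beyond the stopping time $\tau_2$ by an independent copy of $\sigma B$. The martingale central limit theorem \cite[Theorem 7.1.4]{EK} shows that, for fixed $K$, the increments of $f_\mu$ on $[-K,\infty)$ converge in law to those of $\sigma B$. The cells meeting $[\tau_1,-K]$ have length $O(j^{-1/2})$, with $\sqrt j=O(\mu^{1/5})$. By Freedman's inequality, $f_\mu$ is therefore $K$-regular outside an event of probability $\sum_{j\ge K^2}Ce^{-c\sqrt j}+o(1)$.

When $f_\mu$ is $K$-regular, (\ref{pos}) gives $\tau_2>-K$ and $Z(-K)>1$. The explosion time $\Theta$ of the continued solution then satisfies
\[
\Theta_K(1,f_\mu)\le\Theta\le\Theta_K(\infty,f_\mu).
\]
Letting $\mu\to\infty$ and then $K\to\infty$, Lemma \ref{lem:ric} gives $\Theta\Rightarrow-\TW_{27\kappa}$.

Since $\tau_2<\Theta$, the times $\tau_2$ are tight. With probability tending to one, therefore, $t_2<(1+2\alpha)t_c$ and $Z(\tau_2)\le-c\mu^{1/10}$. The increments of $f_\mu$ on $[\tau_2,\Theta]$ are bounded in probability. So on this interval $\hat Z=Z-(f_\mu-f_\mu(\tau_2))$ satisfies $\hat Z'\le-\hat Z^2/4$, and $\Theta-\tau_2=O(\mu^{-1/10})$, with probability tending to one. We conclude that $\tau_2\Rightarrow-\TW_{27\kappa}$.

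\medskip
\emph{Step 4: the fall.} By Step 3 we may assume that $|t_2-t_c|\le\sqrt\mu$ and $z(t_2)\le-3\sqrt\alpha$. Then $1-\eta\le b\le3$ on $[t_2,H]$. Put $\Gamma=\frac94-v$, so that $\Gamma(t_2)\ge\sqrt\alpha$. By (\ref{Edv}) and (\ref{ym1}), the drift of $\Gamma$ is at least
\[
c\,w\,(z^2+|b-1|)-O(\eta).
\]
Suppose that $t_2\le t\le H-7$, that $\Gamma(t)\ge\sqrt\alpha$, and that $v\ge\delta$ on $[t,t+7]$. Let $I=\int_{t+3}^{t+7}(|z|+|b-1|)\,ds$. Lemma \ref{lem:w} and the Cauchy--Schwarz inequality give
\[
\Gamma(t+7)\ge\Gamma(t)+cI^2-O(\eta).
\]
On the other hand, $|p-\frac12|+|y-1|\le C(|z|+|b-1|)$. Solving (\ref{El}) for $\tilde x$ gives $\int_{t+4}^{t+6}|\xi|\le CI+O(\eta)$, and then (\ref{Ev}) gives $\int_{t+5}^{t+6}|\Gamma|\le CI+O(\eta)$. Since $\Gamma\ge\Gamma(t)-O(\eta)$ on this interval, $I\ge c\,\Gamma(t)$. Using $\eta=o(\alpha)$, we obtain
\[
\Gamma(t+7)\ge\Gamma(t)+c\,\Gamma(t)^2 .
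\]
Each such step lowers $1/\Gamma$ by at least a constant. Hence $v$ falls below $\delta$ within time $O(\alpha^{-1/2})=O(\mu^{7/30})$ of $t_2$. One time unit later $l<\delta/2$ by (\ref{vl}), and so $p<\delta$.

By Steps 1 and 2, $p=\frac12(1+\sqrt{(1-\bar b)^+})+o(1)$ uniformly on $[0,t_2]$. Therefore $t_2\le T\le t_2+O(\mu^{7/30})$. Since $7/30<1/4<1/3$, both assertions of the theorem follow. \qed

\section{Conclusions and Future Work}\label{sec:end}

In the model of \cite{FKS}, defeated conflicts accumulate. An established ledger withstands about $(\lambda h)^k/(k-1)$ of them, however they are timed, and then fails abruptly. A far smaller number keeps a fragmented ledger fragmented.

These results concern that model, and we make no claim about deployed protocols. The mechanism needs a lone tip to remain selectable forever. It is removed if tips expire, as in \cite{Camargo}, or if a transaction must approve distinct tips. The second change leaves the fluid equations of \cite{FKS} unaltered, so the long-run behaviour of the ledger depends on a detail that those equations cannot detect. We have also kept the assumption of instantaneous validation, although the number of rejected draws grows as conflicts accumulate.

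We have not shown that a leading branch forms quickly when $d\ll\mu(\log\mu)^{k-1}$, nor found the constant in the exponent of Theorem \ref{thm:cold}. It would also be interesting to determine the capacity under random delays, and under conflict relations in which some of the abandoned branches are compatible with each other.

\end{document}
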